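\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\es}{\epsilon_*}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\thD}{\theta_{\rm D}}
\newcommand{\thR}{\theta_{\rm R}}
\newcommand{\TRPA}{\textsf{TR$q$PA}}
\newcommand{\TRDA}{\textsf{TR$q$DA}}

\title{Optimal Accuracy-Weighted Evaluation Complexity of an Inexact
Trust-Region Algorithm for Arbitrary-Order Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

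\begin{document}
\maketitle

\begin{abstract}
A trust-region method with dynamic accuracy is known to find a strong
$\epsilon$-approximate minimizer of order $q$ in $\calO(\epsilon^{-(q+1)})$
inexact evaluations of the objective function and of its derivatives. Under the
same assumptions, we give an algorithm whose number of function evaluations is
bounded independently of $\epsilon$, and whose analysis also accounts for the
accuracy requested. If an evaluation with error $\zeta$ costs $\zeta^{-\alpha}$,
its total cost is $\calO(\epsilon^{-q(1+\alpha+\theta)})$, where
$\theta=\alpha\nu^{q-1}/(1+\alpha-\nu^{q-1})$ and $\nu=1/(1+\alpha)$. For
$\alpha\ge1$, randomization replaces $\nu$ by $\max[0,(2-\alpha)/(2+\alpha)]$,
up to logarithmic factors. Both exponents are optimal for every $q\ge3$, and
neither is attained by a deterministic method that makes
$\calO(\epsilon^{-(q+1)})$ evaluations. The results extend to models of any
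degree $p\ge q$ and, in the deterministic case, to general prices of accuracy.
\end{abstract}

\section{Inexact Algorithms When Accuracy Has a Price}

In the dynamic accuracy framework \cite{BGMT19}, an algorithm chooses the error
it will tolerate before each evaluation. Cartis, Gould and Toint \cite{CGT}
proved that their trust-region algorithm \TRDA\ then finds a strong approximate
minimizer of order $q$ with $\calO(\epsilon^{-(q+1)})$ evaluations of the
function and as many of its first $q$ derivatives. With $p\ge q$ derivatives,
adaptive regularization needs $\calO(\epsilon^{-q(p+1)/p})$ evaluations when
$q\ge3$ \cite{CGTcomp,GT21}. Noise that cannot be removed is treated in
\cite{BGMT21}.

These bounds give a coarse evaluation and an accurate one the same weight,
although the framework exists because they differ in cost. In fact \TRDA\ may
request errors of order $\epsilon^q$ on derivatives and $\epsilon^{q+1}$ on
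function values. We strengthen the theorem of \cite{CGT} to a bound on the sum
of the prices of all evaluations, from which the original order is recovered by
making the price constant. For $p=q\ge3$ and the price $\zeta^{-\alpha}$, we
obtain the following exponents of $1/\epsilon$, where $\thR<\thD<1/q$ are
defined in \eqref{thD} and \eqref{thR}.

\begin{center}
\begin{tabular}{lccc}
 & general & $q=3$, $\alpha=1$ & $q=3$, $\alpha=2$\\ \hline
\TRDA, at least & $q(1+\alpha)+1$ & $7$ & $10$\\
deterministic, optimal & $q(1+\alpha+\thD)$ & $6+3/7$ & $9+3/13$\\
randomized, optimal ($\alpha\ge1$) & $q(1+\alpha+\thR)$ & $6+3/17$ & $9$
\end{tabular}
\end{center}

Several ingredients come from earlier work. Priced accuracy is studied by Van
Dessel and Glineur \cite{VDG}, and by Paing and Jacot \cite{PJ}, who treat
convex problems with a gradient oracle and also meet the threshold $\alpha=2$.
Arjevani et al.\ \cite{Arj} update a gradient by integrating stochastic Hessians
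along the path, and Shyam and Bullins \cite{SB} do so at every order for oracles
of fixed bias. Kabgani \cite{Kab}, extending \cite{DG}, refreshes two tensors at
different rates, transports one by the other, and accepts steps in blocks. Our
randomized version uses multilevel Monte Carlo \cite{Giles}, the median device
of \cite{NY} and dyadic partial sums as in \cite{DNPR}. Our lower bounds follow
the resisting-oracle and random-chain methods of \cite{NY,CDHS}. What we add is
the optimal balance between accuracy and frequency across all orders, its use
for strong minimizers, and the multiscale examples which show it to be optimal.

\section{Taylor decrements and transporting derivatives}

We wish to minimize $f:\R^n\to\R$. Norms are Euclidean, or induced by the
Euclidean norm. Define
\[
\Delta T_{f,j}(x,d)=-\sum_{i=1}^j\frac1{i!}\nabla^if(x)[d]^i,
\qquad
\phi_{f,j}^\delta(x)=\max_{\|d\|\le\delta}\Delta T_{f,j}(x,d).
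\]
Given $\epsilon\in(0,1]^q$, the point $x$ is a strong approximate minimizer of
order $q$ \cite{CGTcomp,CGT} if, for some $\delta\in(0,1]^q$,
\begin{equation}\label{strong}
\phi_{f,j}^{\delta_j}(x)\le\epsilon_j\frac{\delta_j^j}{j!}
\qquad(j=1,\dots,q).
\end{equation}

Let $p\ge q$. A \emph{call} specifies a point $x$, an order $i\in\{0,\dots,p\}$
and an accuracy $\zeta>0$. The \emph{oracle} returns a symmetric tensor
$\overline{\nabla^if}(x;\zeta)$ within distance $\zeta$ of $\nabla^if(x)$. The
answer is otherwise an arbitrary Borel function of the call, so errors need not
average out. The call has price $c(\zeta)$, and the \emph{cost} of a run is the
sum of the prices of its calls. Other computations are not counted. The first
two assumptions below are those of \cite{CGT}; the third only concerns the
price.

\begin{description}
\item[AS.1] $f\in C^p(\R^n)$, and $\nabla^1f,\dots,\nabla^pf$ are Lipschitz
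continuous with constant $L\ge1$.
\item[AS.2] $f(x)\ge\flow$ for all $x$.
\item[AS.3] $c:(0,\infty)\to[1,\infty)$ is nonincreasing, $c(1)=1$, and there is
an $\alpha\ge0$ such that $c(t\zeta)\le t^{-\alpha}c(\zeta)$ for all $\zeta>0$
and $t\in(0,1]$.
\end{description}
The main example is $c_\alpha(\zeta)=\max[1,\zeta^{-\alpha}]$, but logarithmic
prices also qualify. We set
\begin{equation}\label{estar}
\es=\min\Big[\epsilon_1,\ \epsilon_2^{p/(p-1)},\ \epsilon_3^3,\dots,\epsilon_q^q\Big],
\qquad r=\es^{1/p},
\end{equation}
where terms of index larger than $q$ are omitted. The letter $C$ denotes
positive constants which depend only on $p$ and may change from line to line.

\subsection{Balancing accuracy against frequency}

We shall evaluate the $i$-th derivative with accuracy about $\xi_i$ whenever the
iterates have travelled a distance of about $h_i$. The following schedule gives
all orders the same cost $W$ per unit length.

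\begin{lemma}\label{schedule}
Suppose that AS.3 holds. There is a unique $W\ge c(\es)$ for which the recursion
\begin{equation}\label{schedD}
\xi_1=\es,\qquad h_i=c(\xi_i)/W,\qquad \xi_{i+1}=\xi_i/h_i\qquad(i=1,\dots,p)
\end{equation}
ends with $\xi_{p+1}=1$. It satisfies
\begin{equation}\label{schedprop}
1\ge h_1\ge\dots\ge h_p,\qquad h_1\ge r,\qquad \xi_i\le r^{p+1-i},
\qquad W^p\ge c(\es)/\es.
\end{equation}
If $c=c_\alpha$, then $W=\es^{-\alpha-\thD}$, where
\begin{equation}\label{thD}
\thD=\frac1{1+(1+\alpha)+\dots+(1+\alpha)^{p-1}}.
\end{equation}
\end{lemma}

\begin{proof}
AS.3 implies that $c$ is continuous. Hence $\xi_{p+1}$ is a continuous, strictly
increasing and unbounded function of $W$. It equals $\es\le1$ when $W=c(\es)$,
which gives existence and uniqueness. Now $h_1\le1$, and $h_i\le1$ implies
$\xi_{i+1}\ge\xi_i$ and so $h_{i+1}\le h_i$. Since $\xi_i=h_i\cdots h_p$, the
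$h_i$ have geometric mean $r$, and the next two inequalities follow from their
ordering. The last follows from $W^p\es=\prod_{i\le p}c(\xi_i)$. If
$c=c_\alpha$, then $h_{i+1}=h_i^{1+\alpha}$, and therefore $h_1=\es^{\thD}$.
\end{proof}

\subsection{Computing derivatives along a path}

Let $x(t)$, $t\ge0$, be a polygonal path with $\|\dot x(t)\|\le1$. Given
$\sigma\ge1$, put
\[
\ell_i=\sigma^{-2}h_i,\qquad \zeta_i=\sigma^{-2(p+1-i)}\xi_i,\qquad
t_i=\ell_i\lfloor t/\ell_i\rfloor .
\]
Starting from $D_{p+1}=0$, define, for $i=p,\dots,1$,
\begin{equation}\label{transport}
D_i(t)=\overline{\nabla^if}(x(t_i);\zeta_i)+\int_{t_i}^tD_{i+1}(u)[\dot x(u)]\,du .
\end{equation}
These functions are piecewise polynomial. They only use the path up to time
$t$, and need one call of order $i$ at each multiple of $\ell_i$.

\begin{lemma}\label{track}
Suppose that AS.1 and AS.3 hold. Then, for $t\ge0$ and $i=1,\dots,p$,
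\[
\|D_i(t)-\nabla^if(x(t))\|\le(L+p)(r/\sigma^2)^{p+1-i}.
\]
The calls made up to time $t$ cost at most $p\sigma^{2p\alpha}W(1+\sigma^2t)$.
\end{lemma}

\begin{proof}
Let $E_i$ be the supremum of the left-hand side over $t$. Since
$\ell_p=\zeta_p$, we have $E_p\le(1+L)\zeta_p$. For $i<p$, the fundamental
theorem of calculus gives $E_i\le\zeta_i+\ell_iE_{i+1}$. As
$\ell_i\zeta_{i+1}=\zeta_i$, induction yields $E_i\le(L+p+1-i)\zeta_i$, and we
apply \eqref{schedprop}. There are at most $1+\sigma^2t/h_i$ calls of order $i$,
each of price at most $\sigma^{2p\alpha}c(\xi_i)=\sigma^{2p\alpha}Wh_i$.
\end{proof}

\subsection{Computing gradient differences by sampling}

Errors accumulate linearly in \eqref{transport}. Random corrections make them
accumulate like a square root, which calls for another schedule. For $p\ge2$ and
$\alpha>0$, let
\begin{equation}\label{thR}
\nu=\max\Big[0,\frac{2-\alpha}{2+\alpha}\Big],\qquad
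\thR=\frac{\alpha\nu^{p-1}}{1+\alpha-\nu^{p-1}}.
\end{equation}
Replacing $\nu$ by the larger number $1/(1+\alpha)$ gives $\thD$, so
$\thR<\thD<1/p$. With $a=\min[\alpha,2]$ and a target $\eta\in(0,1]$, set
\begin{equation}\label{schedR}
\begin{gathered}
h_{p+1}=h_p=\eta^{a/(1+a-\nu^{p-1})},\qquad h_i=h_{i+1}^\nu\quad(i<p),\\
\xi_{p+1}=1,\qquad \xi_i=\sqrt{h_ih_{i+1}}\,\xi_{i+1}\quad(i\le p).
\end{gathered}
\end{equation}
Because $a(1+\nu)/2+\nu=1$, the product $\xi_i^ah_i$ equals $h_p^{1+a}$ for all
$i\le p$. Also, $h_p$ is the smallest of the $p$ factors $\sqrt{h_ih_{i+1}}$.
Consequently
\begin{equation}\label{propR}
\xi_1=\eta,\qquad h_1=\eta^{\thR},\qquad
\xi_i^{-a}h_1/h_i=\eta^{-a}\ \ (i\le p),\qquad \eta\le\xi_p=h_p\le\eta^{1/p}.
\end{equation}

\begin{algorithm}[The \textsf{DIFF} algorithm]
The schedule \eqref{schedR}, a number $\mu\in[\eta^{1/p},1]$ and two points with
$\|x'-x\|\le\mu h_1$ are given. Put $v=(x'-x)/h_1$. For $t\in[0,h_1]$, write
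$t_i=h_i\lfloor t/h_i\rfloor$ and
$\overline\varphi_i(t;\zeta)=\overline{\nabla^if}(x+tv;\zeta/\mu)[v]^{i-1}\in\R^n$.
Set $Y_p(t)=\overline\varphi_p(t_p;\xi_p)$ and do the following for
$i=p-1,\dots,1$.
\begin{description}
\item[Step 1.] Let $J_i=\lfloor\log_4(h_i/h_{i+1})\rfloor$. For
$l=1,\dots,J_i$, draw a new independent Poisson process $\Pi_l$ on $[0,h_1]$ of
intensity $1/(4^lh_{i+1})$.
\item[Step 2.] With $A_0=Y_{i+1}$ and
$A_l(u)=\overline\varphi_{i+1}(u;2^{-l}\xi_{i+1})$ for $l\ge1$, define
\[
I_i(t',t)=\int_{t'}^tA_0(u)\,du+\sum_{l=1}^{J_i}4^lh_{i+1}
\sum_{u\in\Pi_l\cap(t',t]}\big(A_l(u)-A_{l-1}(u)\big).
\]
\item[Step 3.] If $i\ge2$, set
$Y_i(t)=\overline\varphi_i(t_i;\xi_i)+I_i(t_i,t)$. If $i=1$, return
$I_1(0,h_1)$.
\end{description}
\end{algorithm}

The direction $v$ is fixed before any sample is drawn. Only vectors are
therefore averaged, which keeps the next bound free of the dimension.

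\begin{lemma}\label{diff}
Suppose that AS.1 holds with $p\ge2$, and that $c=c_\alpha$ with $\alpha\ge1$.
Let $J=1+\log(1/\eta)$. Then \textsf{DIFF} estimates $\nabla f(x')-\nabla f(x)$
with mean-square error at most $CL^2J^{p-1}\eta^2$, at an expected cost of at
most $C\mu J\eta^{-\alpha}$.
\end{lemma}

\begin{proof}
Let $\varphi_i(t)=\nabla^if(x+tv)[v]^{i-1}$. Then $\varphi_i'=\varphi_{i+1}$ for
$i<p$, and $\varphi_p$ is $L$-Lipschitz. As $\|v\|\le\mu\le1$, we have
$\|\overline\varphi_i(t;\zeta)-\varphi_i(t)\|\le\zeta$ for $i\ge2$.

Suppose that $\E\|Y_{i+1}(u)-\varphi_{i+1}(u)\|^2\le\beta\xi_{i+1}^2$ for all
$u$, with $\beta\ge1$. This is true for $i+1=p$ with $\beta=(1+L)^2$. Then
\[
\E\|A_l(u)-\varphi_{i+1}(u)\|^2\le\beta4^{-l}\xi_{i+1}^2,\qquad
\E\|A_l(u)-A_{l-1}(u)\|^2\le9\beta4^{-l}\xi_{i+1}^2 .
\]
Given $Y_{i+1}$, Campbell's formulae for Poisson sums show that $I_i(t',t)$ has
mean $\int_{t'}^tA_{J_i}$ and variance
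$\sum_l4^lh_{i+1}\int_{t'}^t\|A_l-A_{l-1}\|^2$. Since
$4^{-J_i}\le4h_{i+1}/h_i$, we obtain for $0\le t-t'\le h_i$ that
\[
\E\|I_i(t',t)-\varphi_i(t)+\varphi_i(t')\|^2
\le(4+9J_i)\beta h_ih_{i+1}\xi_{i+1}^2=(4+9J_i)\beta\xi_i^2 .
\]
By \eqref{propR}, $J_i\le J$. Each of the $p-1$ passes thus multiplies $\beta$
by at most $CJ$, which proves the error bound.

Every $\zeta$ used in $\overline\varphi$ lies in $[\eta,h_p]$, because
$2^{-J_i}\xi_{i+1}\ge\xi_i$. Hence $\zeta\le\mu$, and the call has price
$(\mu/\zeta)^\alpha\le\mu\eta^{a-\alpha}\zeta^{-a}$; here we use $\alpha\ge1$.
By \eqref{propR}, the sum of $\zeta^{-a}$ over the grid of order $i$ is at most
$(1+h_1/h_i)\xi_i^{-a}\le2\eta^{-a}$. Its expectation over each Poisson process
is at most $2\cdot2^{(a-2)l}\xi_{i+1}^{-a}h_1/h_{i+1}\le2\eta^{-a}$. There are
at most $CJ$ grids and processes.
\end{proof}

\section{The \TRPA\ algorithm and its complexity}

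Our algorithm is called \TRPA, for ``priced accuracy''. It works in
\emph{sweeps} of many steps of equal radius, and consults $f$ only at the end of
a sweep. It knows neither $L$ nor $\flow$.

\begin{algorithm}[Trust Region with Priced Accuracy, \TRPA]\mbox{}
\begin{description}
\item[Step 0: Initialisation.] Given $x_0$, $\epsilon\in(0,1]^q$ and
$\varsigma\in(0,1]$, set $\hat x=x_0$ and $\sigma=1$.
\item[Step 1: Start a sweep.] Set $k=0$, $x^0=\hat x$,
\[
\Delta=r/\sigma^2,\qquad\gamma=\sigma\Delta^p,\qquad
N=\lceil8/(\gamma\Delta)\rceil,
\]
$\delta_1=\delta_2=\Delta/2$, and $\delta_j=\min[\Delta/2,\epsilon_j/\sigma]$
for $3\le j\le q$.
\item[Step 2: Step computation.] Obtain estimates $D_{i,k}$ of $\nabla^if(x^k)$
as described below, and let
\[
m_k(s)=\sum_{i=1}^p\frac1{i!}D_{i,k}[s]^i+\frac\gamma\Delta\|s\|^2 .
\]
Find $s_k$ with $\|s_k\|\le\Delta$ and $m_k(s_k)\le0$ such that, if
$\|s_k\|<\Delta/2$,
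\begin{equation}\label{short}
\begin{gathered}
\|\nabla m_k(s_k)\|\le\gamma,\qquad
\nabla^2m_k(s_k)\succeq-(\gamma/\Delta)I\quad\text{if }q\ge2,\\
m_k(s_k+d)\ge m_k(s_k)-\gamma\delta_j\quad\text{for }\|d\|\le\delta_j
\text{ and }3\le j\le q.
\end{gathered}
\end{equation}
If $\|s_k\|<\Delta/2$, go to Step 3. Otherwise set $x^{k+1}=x^k+s_k$ and
increment $k$; then repeat Step 2 if $k<N$, and go to Step 4 if $k=N$.
\item[Step 3: Termination test.] Evaluate the derivatives of orders $1$ to $q$
at $y=x^k+s_k$ with accuracy $\gamma$, and let $\overline{\Delta T}_j$ be the
resulting decrements. For each $j\le q$, find $d_j$ with $\|d_j\|\le\delta_j$ and
$\overline{\Delta T}_j(d_j)\ge\varsigma\max_{\|d\|\le\delta_j}\overline{\Delta T}_j(d)$.
If
\begin{equation}\label{test}
\varsigma^{-1}\overline{\Delta T}_j(d_j)+2\gamma\delta_j\le\epsilon_j\delta_j^j/j!
\qquad(j=1,\dots,q),
\end{equation}
return $y$ and $\delta$. Otherwise go to Step 5.
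\item[Step 4: Accept the sweep.] Evaluate $f$ at $x^0$ and $x^N$ with accuracy
$1/8$. If $\overline f(x^N)\le\overline f(x^0)-1/2$, set $\hat x=x^N$ and go to
Step 1.
\item[Step 5: Reduce the radius.] Double $\sigma$ and go to Step 1.
\end{description}
\end{algorithm}

A global minimizer of $m_k$ in the trust region is an admissible step, but it
need not be computed. Maximizing $m_k(s)-m_k(s+d)$ over $\|d\|\le\delta_j$ to
within the factor $\varsigma$ either certifies the last condition of
\eqref{short} at $s$, or decreases $m_k$ by $\varsigma\gamma\delta_j$. Failure
of either other condition also gives a decrease bounded away from zero. Descent
from $s=0$ therefore finds a step in finitely many moves.

\subsection{Computing the model}

In the deterministic \emph{version D}, we apply \eqref{transport} to the path
which passes through $x^k$ at time $k\Delta$ and is affine in between, and take
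$D_{i,k}=D_i(k\Delta)$.

In the randomized \emph{version R}, the $\ell$-th sweep ($\ell\ge1$) uses
$\Lambda=\lceil8\log(2^{\ell+3}N)\rceil$ and the schedule \eqref{schedR} with
$\eta=(\Delta/\Lambda)^p$. Let $k_*\in\{1,2,4,\dots\}$ be least such that
$k_*\Delta\ge h_1$. We take
$D_{i,k}=\overline{\nabla^if}(x^k;\Delta^{p+1-i})$ for $i\ge2$, and
$D_{1,k}=\overline{\nabla f}(x^k;\eta)$ when $k_*$ divides $k$. For any other
$k$, let $2^l$ be the largest power of two dividing $k$. We run \textsf{DIFF}
independently $\Lambda$ times on the pair $(x^{k-2^l},x^k)$, with
$\mu=2^l\Delta/h_1\in[\Delta,1]$. We select the output which is the centre of
the smallest ball containing more than half of the outputs, and add it to
$D_{1,k-2^l}$ to obtain $D_{1,k}$. All choices are made by measurable rules.

Call a sweep \emph{accurate} if, for all $i$ and $k$,
\begin{equation}\label{accurate}
\|D_{i,k}-\nabla^if(x^k)\|\le C_0L\Delta^{p+1-i},
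\end{equation}
where $C_0\ge1$ is the constant of the next lemma.

\begin{lemma}\label{acc}
Suppose that AS.1 and AS.3 hold. For a suitable $C_0$ depending only on $p$, all
sweeps of version D are accurate. Under the assumptions of Lemma~\ref{diff}, all
sweeps of version R are accurate with probability at least $7/8$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{track}. In version R, only $i=1$ needs
attention. Condition on the past, and let $\varepsilon$ be twice the
root-mean-square bound of Lemma~\ref{diff}. Each output has error at most
$\varepsilon$ with probability at least $3/4$. By Hoeffding's inequality, more
than half of the outputs do, except with probability
$e^{-\Lambda/8}\le2^{-\ell-3}/N$. The selected ball then has radius at most
$2\varepsilon$ and contains one of these outputs, so its centre has error at
most $3\varepsilon$. The exceptional probabilities sum to at most $1/8$ over all
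$k$ and $\ell$.

Each $D_{1,k}$ is the sum of one evaluation and at most $\log_2k_*$ selected
outputs. Since $N\ge1/\Delta$ and $k_*\le2/\Delta$, both $\log_2k_*$ and $J$ are
at most $C\Lambda$. The error is thus at most
$CL\Lambda^{(p+1)/2}\eta\le CL\Delta^p$.
\end{proof}

\subsection{Evaluation complexity for the \TRPA\ algorithm}

We first show that the radius stops shrinking.

\begin{lemma}\label{sweep}
Suppose that AS.1 holds. Any returned point satisfies \eqref{strong}. Moreover,
Step 5 is not reached in an accurate sweep for which
\[
\sigma\ge\sigma_*:=\max\big[32C_0L,\ q!\,(9\cdot2^p+L)/\varsigma\big].
\]
\end{lemma}

\begin{proof}
In Step 3, for $\|d\|\le\delta_j\le1$,
\begin{equation}\label{testerr}
|\overline{\Delta T}_j(d)-\Delta T_{f,j}(y,d)|
\le\gamma\sum_{i=1}^j\frac{\delta_j^i}{i!}\le2\gamma\delta_j .
\end{equation}
Hence \eqref{test} implies \eqref{strong}.

Consider now an accurate sweep with $\sigma\ge\sigma_*$, and let
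$P(s)=m_k(s)-\gamma\|s\|^2/\Delta$. For $\|s\|\le\Delta$ and
$1\le l\le\min[2,p]$, Taylor's theorem and \eqref{accurate} give
\begin{equation}\label{modelerr}
\|\nabla^lP(s)-\nabla^lf(x^k+s)\|\le(eC_0+1)L\Delta^{p+1-l}
\le\tfrac18\gamma\Delta^{1-l}.
\end{equation}
If $\|s_k\|\ge\Delta/2$, then $P(s_k)\le-\gamma\Delta/4$, and integrating
\eqref{modelerr} shows that $f(x^{k+1})\le f(x^k)-\gamma\Delta/8$. After $N$
such steps $f$ has fallen by at least one, and Step 4 accepts the sweep.

Suppose instead that $\|s_k\|<\Delta/2$. By \eqref{modelerr}, $\nabla^lm_k(s)$
and $\nabla^lf(x^k+s)$ differ by at most $3\gamma\Delta^{1-l}$ in the trust
region. Thus \eqref{short} gives $\|\nabla f(y)\|\le4\gamma$, and
$\nabla^2f(y)\succeq-(4\gamma/\Delta)I$ if $q\ge2$. It also gives
$f(y+d)\ge f(y)-4\gamma\delta_j$ for $\|d\|\le\delta_j$ and $j\ge3$. Therefore
\begin{equation}\label{phibound}
\phi_{f,j}^{\delta_j}(y)\le5\gamma\delta_j\quad(j\le2),\qquad
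\phi_{f,j}^{\delta_j}(y)\le4\gamma\delta_j+L\delta_j^{j+1}\quad(j\ge3).
\end{equation}
We claim that $\gamma\le2^p\epsilon_j\delta_j^{j-1}/\sigma$. Indeed,
$r^{p+1-j}\le\epsilon_j$ by \eqref{estar} and the inequality $j(p+1-j)\ge p$.
So, if $\delta_j=\Delta/2$,
\[
\gamma/\delta_j^{j-1}=2^{j-1}\sigma\Delta^{p+1-j}\le2^p\epsilon_j/\sigma .
\]
Otherwise $j\ge3$ and $\delta_j=\epsilon_j/\sigma$, and then
$\gamma/\delta_j^{j-1}=\sigma^{j-2p}\es/\epsilon_j^{j-1}\le\epsilon_j/\sigma$.

By \eqref{testerr}, \eqref{phibound}, the claim and the bound
$\delta_j\le\epsilon_j/\sigma$ for $j\ge3$, the left-hand side of \eqref{test}
is at most $(9\cdot2^p+L)\epsilon_j\delta_j^j/(\varsigma\sigma)$. The algorithm
therefore terminates.
\end{proof}

We can now prove the complexity bounds.

\begin{theorem}\label{upper}
Suppose that AS.1--AS.3 hold, let $\Delta_f=f(x_0)-\flow$, and let
$\epsilon\in(0,1]^q$.

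\noindent(i) There is a constant $\kappa$, depending only on $p$, $\alpha$,
$\varsigma$ and $L$, such that version D returns a point satisfying
\eqref{strong} after at most $8\Delta_f+\kappa$ evaluations of $f$, all with
accuracy $1/8$, and at a total cost of at most
\[
\kappa\,(1+\Delta_f)\,W/\es .
\]
For $c=c_\alpha$, this is $\kappa(1+\Delta_f)\,\es^{-(1+\alpha+\thD)}$.

\noindent(ii) Let $p\ge2$ and $c=c_\alpha$ with $\alpha\ge1$. With probability
at least $3/4$, version R returns a point satisfying \eqref{strong}, with the
same bound on the evaluations of $f$, at a total cost of at most
\[
\kappa'\,\es^{-(1+\alpha+\thR)}\,\big(\log(2/\es)\big)^{3+p(1+\alpha)},
\]
where $\kappa'$ depends only on $p$, $\alpha$, $\varsigma$, $L$ and $\Delta_f$.
\end{theorem}

\begin{proof}
Suppose that all sweeps are accurate. Lemma~\ref{sweep} gives
$\sigma\le2\sigma_*$ throughout, and each accepted sweep decreases $f(\hat x)$
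by at least $1/4$. There are hence at most
$\ell_*=4\Delta_f+\log_2\sigma_*+2$ sweeps, each evaluating $f$ at most twice.
In each sweep,
\[
N\Delta\le9/\gamma=9\sigma^{2p-1}/\es,
\]
and Steps 3 and 4 cost at most $q\sigma^{2p\alpha}c(\es)+2\cdot8^\alpha$. Part
(i) now follows from Lemmas~\ref{schedule}, \ref{track} and~\ref{acc}.

In a sweep of version R, at most $N/2^l$ indices use $\mu=2^l\Delta/h_1$, and
$l$ takes at most $C\Lambda$ values. By Lemma~\ref{diff}, all runs of
\textsf{DIFF} together have expected cost at most
$C\Lambda^3N\Delta\eta^{-\alpha}/h_1$, given the earlier sweeps. The direct
gradient calls cost at most $(1+N\Delta/h_1)\eta^{-\alpha}$. The direct calls of
higher order cost at most $pN\Delta^{-\alpha(p-1)}\le pN\Delta\eta^{-\alpha}$,
since $\alpha\ge1$. With $h_1=\eta^{\thR}$ and $\thR\le1$, the expected cost of
Step 2 in the sweep is therefore at most
\[
C\Lambda^{3+p(1+\alpha)}\gamma^{-1}\Delta^{-p(\alpha+\thR)} .
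\]
If $\ell\le\ell_*$ and $\sigma\le2\sigma_*$, then $\Lambda=\calO(\log(2/\es))$
and this quantity has the order stated in (ii). By Markov's inequality, the
total cost of these sweeps is at most eight times its expectation with
probability at least $7/8$. By Lemma~\ref{acc}, there are no other sweeps with
probability at least $7/8$.
\end{proof}

To recover the order obtained in \cite{CGT}, take $p=q$ and $\alpha=0$, and
replace every $\epsilon_j$ by $\epsilon_{\min}=\min_j\epsilon_j$. Then
$\es=\epsilon_{\min}^q$, the radii $\delta_j$ coincide, and (i) gives
$\calO(\epsilon_{\min}^{-(q+1)})$ evaluations of derivatives, now with only
$\calO(1)$ evaluations of $f$. The leading factor is $1+\Delta_f$ instead of
$\Delta_f$.

\section{Discussion of the optimality of the \TRPA\ algorithm}

We now prove lower bounds that apply to every algorithm. Throughout this section
we assume that
\begin{equation}\label{binding}
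\es=\epsilon_j^j\quad\text{for some }j\in\{1,\dots,q\}\setminus\{2\},
\end{equation}
and we fix this $j$. The condition holds for equal tolerances when $q\ne2$, and
also for $q=2$ when $\epsilon_1\le\epsilon_2^{p/(p-1)}$.

\subsection{Forcing a small optimality radius}

For $j\ge3$, condition \eqref{strong} only forces a gradient of order
$\epsilon_j^j$ if $\delta_j$ is of order $\epsilon_j$ or less. A curved valley
excludes larger radii.

\begin{lemma}\label{valley}
For $j\ge3$ there is a smooth $\Gamma:\R^2\to[0,\infty)$, with $\Gamma(0)=0$ and
bounded derivatives of every positive order, such that
$\phi_{\Gamma,j}^\delta(z)\ge\delta^{j+1}$ for all $z\in\R^2$ and
$\delta\in(0,1]$.
\end{lemma}

\begin{proof}
By scaling, it is enough to obtain a positive multiple of $\delta^{j+1}$. Let
$\Gamma(u,v)=H_1(v-\psi(u))+H_2(u)$. Here $\psi$ is smooth, compactly supported
and equal to $e^u-1$ near zero. The smooth functions $H_1,H_2\ge0$ equal $t^2$
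and $t^{2j}$ near zero, equal $|t|$ for large $|t|$, and are stationary only at
zero. Outside any neighbourhood of the origin, $\|\nabla\Gamma\|$ is bounded
away from zero, so a short gradient step bounds $\phi_{\Gamma,j}^\delta$ below
by a multiple of $\delta$.

For small $z=(u,v)$ and $t$, put $d(t)=(t,\psi(u+t)-\psi(u))$. This displacement
leaves $H_1$ unchanged. Taylor's formula with integral remainder gives
\[
Q(t):=\Delta T_{\Gamma,j}(z,d(t))=u^{2j}-(u+t)^{2j}+A(z,t)\,t^{j+1},
\]
where $A$ is continuous. The number $A_0=A(0,0)$ is the coefficient of $t^{j+1}$
in $(e^t-1-t)^2$, which is positive because $j\ge3$. Choose $t_0\in(0,1/2]$ so
that $A\in[A_0/2,2A_0]$ and $\|d(t)\|\le2|t|$ for $\|z\|,|t|\le t_0$, and so
that $4^jt_0^{j-1}\le A_0/4$. Let $b=t_0\delta$ and $\|z\|\le t_0$. Then
$\phi_{\Gamma,j}^\delta(z)\ge Q(t)$ whenever $|t|\le b$.

If $|u|\le b$, then $Q(b)\ge A_0b^{j+1}/2-(2b)^{2j}\ge A_0b^{j+1}/4$. If
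$|u|>b$, let $U=|u|^{2j-1}$ and $\kappa=j4^j$. Then
$Q(b)\ge A_0b^{j+1}/2-\kappa Ub$, which suffices when $U\le A_0b^j/(4\kappa)$.
In the remaining case take $t=-\vartheta b\,{\rm sign}(u)$ with
$\vartheta^j=1/(16\kappa)$. Then
$Q(t)\ge U|t|-2A_0|t|^{j+1}\ge A_0\vartheta b^{j+1}/(8\kappa)$.
\end{proof}

\subsection{Constructing difficult problems}

Two cases are treated together. In \emph{case D} we use the schedule
\eqref{schedD}, with $h_{p+1}=h_p$. In \emph{case R} we have $p\ge2$ and
$c=c_\alpha$ with $\alpha>0$; we use \eqref{schedR} with $\eta=\es$ if
$\alpha<2$, and take $h_i=1$ and $\xi_i=\es$ for all $i\le p+1$ if $\alpha\ge2$.
Write $h=h_1$, so that $h=\es^{\thR}$ in case R. In both cases $\xi_{p+1}\le1$,
$h_p\ge\es$, and
\begin{equation}\label{ratios}
\frac{h_i}h=\frac{c(\xi_i)}{c(\es)}\quad(i\le p),\qquad
\frac{\xi_i}{\es}=\frac1{h_2\cdots h_i}\times
\begin{cases}h_i/h&\text{(D)}\\ \sqrt{h_i/h}&\text{(R)}\end{cases}
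\quad(i\le p+1).
\end{equation}
Let $(n_1,n_2)$ be $(1,\lceil h/h_p\rceil)$ in case D and
$(\lceil h/h_2\rceil,\lceil h_2/h_p\rceil)$ in case R. Put $M=n_1n_2$,
$\lambda=h/\sqrt{n_1}$ and $R=p+9$. Then $h/h_p\le M\le4h/h_p$. Moreover
$r/2\le\lambda\le h$: in case R, $\sqrt{h_1h_2}$ is the largest of $p$ factors
whose product is $\xi_1/\xi_{p+1}\ge r^p$.

We start from a step function whose derivatives live on thinner and thinner
sets. Let $S$ be the distribution function of a sum $U_2+\dots+U_{p+1}$ of
independent variables, where $U_i$ is uniform on $[0,h_i]$ for $i\le p$, and
$U_{p+1}/h_{p+1}$ has a fixed smooth density supported in $[0,1]$. Then $S$ is
smooth, and rises from $0$ to $1$ within $[0,ph]$. For $2\le i\le p+1$, the
derivative $S^{(i-1)}$ is obtained from the density of $U_i+\dots+U_{p+1}$ by
taking backward difference quotients with steps $h_2,\dots,h_{i-1}$. Hence
\begin{equation}\label{S}
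|S^{(i-1)}|\le\frac C{h_2\cdots h_i},\qquad
S^{(i-1)}\text{ vanishes outside $2^{i-2}$ intervals of length $ph_i$.}
\end{equation}
Let $a_k=3h+kh_p$ for $k=0,\dots,M-1$. Let $\calN_1(y)$ be the set of all these
indices, and let $\calN_i(y)=\{k:S^{(i-1)}(y-a_k)\ne0\}$ for $i\ge2$. By
\eqref{S},
\begin{equation}\label{count}
|\calN_i(y)|\le CMh_i/h\qquad(1\le i\le p+1).
\end{equation}
Fix a smooth probability density $\rho$ supported in $[-1,1]$. As in the usual
proof of trace theorems, we extend the translates of $S$ to two variables by
\[
g_k(y,z)=z\int S(y-a_k+zt)\rho(t)\,dt .
\]
Then $|g_k|\le|z|$. Also $g_k=0$ if $y+|z|\le3h$, and $g_k=z$ if
$y-|z|\ge(p+7)h$. Integrating by parts against a primitive of $S$ and then
differentiating gives, for $i\ge1$ and $0\le l\le i$,
\begin{equation}\label{dg}
\partial_y^{i-l}\partial_z^lg_k(y,z)=-\int S^{(i-1)}(y-a_k+zt)\,t^l\rho'(t)\,dt .
\end{equation}

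A \emph{link} is a function of $y\in\R$ and
$w=(w_1,\dots,w_{n_1})\in(\R^{n_0})^{n_1}$, where $n_0$ will be large. In case D
it is determined by a unit vector $e$ and a set $\calK$ of at least $M/2$
indices:
\[
G(y,w)=\frac1{|\calK|}\sum_{k\in\calK}g_k(y,e^Tw).
\]
In case R, split the indices into $n_1$ groups of $n_2$ consecutive ones. Take
orthonormal vectors $v_k$, those of the $b$-th group lying in the $b$-th copy of
$\R^{n_0}$, and set
\[
G(y,w)=\frac1{\sqrt M}\sum_kg_k(y,v_k^Tw),\qquad e=\frac1{\sqrt M}\sum_kv_k .
\]
In both cases, each of the $n_1$ components of $he$ has norm $\lambda$.

\begin{lemma}\label{link}
Every link has the following properties.

\noindent(i) Everywhere, $|G|\le\|w\|$, $\|\nabla_wG\|\le C$ and
$|\partial_yG|+\|\nabla^{p+1}G\|\le C/\es$.

\noindent(ii) If $\max_b\|w_b\|\le2\lambda$, then $|\partial_yG|\le C$; moreover
$G=0$ for $y\le h$, and $G=e^Tw$ for $y\ge Rh$.

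\noindent(iii) In case D, $\|\nabla^iG\|\le C\xi_i/\es$ for $1\le i\le p+1$.
\end{lemma}

\begin{proof}
The statements on the values of $G$ follow from those on $g_k$. In case D,
\eqref{ratios}--\eqref{count} bound $|\calK|^{-1}\sum_k|S^{(i-1)}(\cdot-a_k)|$
by $C\xi_i/\es$. Then \eqref{dg} gives (iii), which implies the other bounds.

Consider case R, and write $z_k=v_k^Tw$. By \eqref{dg}, the first derivatives of
$g_k$ are at most $C$. Hence $\|\nabla_wG\|\le C$ and
$|\partial_yG|\le C\sqrt M\le C/\es$.

Let $Q=1/(h_2\cdots h_{p+1})$, and let $d_k$ be the distance from $y-a_k$ to the
support of $S^{(p)}$. For $i=p+1$, the integral in \eqref{dg} is at most $CQ$ in
modulus, and it vanishes unless $|z|\ge d_k$. Another integration by parts
bounds it by $C\|S^{(p-1)}\|_{L^1}/z^2\le CQh_p^2/z^2$. It is thus at most
$CQ\min[1,h_p^2/d_k^2]$. The $a_k$ have spacing $h_p$, so \eqref{S} shows that
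these bounds sum to at most $CQ$. By \eqref{ratios},
$\|\nabla^{p+1}G\|\le CQ/\sqrt M\le C/\es$.

Finally, suppose that $\max_b\|w_b\|\le2\lambda$. We have
$|\partial_yg_k|\le C\min[1,|z_k|/h_2]$, and $\partial_yg_k=0$ unless
$|z_k|\ge|y-a_k|-ph_2$. At most $C$ groups contain an $a_k$ within $2ph_2$ of
$y$. By the Cauchy--Schwarz inequality, each contributes at most
$C\sqrt{n_2}\,\lambda/h_2$ to $\sum_k|\partial_yg_k|$. In the $l$-th of the
other groups on either side of $y$, a nonzero term needs $|z_k|\ge lh_2/2$, so
there are at most $\min[n_2,16\lambda^2/(lh_2)^2]$ such terms. Summing over $l$
again gives at most $C\sqrt{n_2}\,\lambda/h_2$. Since
$\lambda/h_2\le\sqrt{n_1}$, we conclude that $|\partial_yG|\le C$.
\end{proof}

We next chain $T$ links $G_1,\dots,G_T$, with vectors $e_1,\dots,e_T$. The
variable is $x=(w_t,\tilde w_t)_{t=1}^T$, where
$w_t=(w_{t,b})_b\in(\R^{n_0})^{n_1}$ and $\tilde w_t\in\R^{n_0}$. Given unit
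vectors $u_t$, put $y_t=u_t^T\tilde w_t$ and $y_0=Rh$. Fix three smooth
nonnegative functions on $\R$:
\begin{itemize}
\item $\Omega$ is nondecreasing, vanishes on $(-\infty,1]$, and has slope one on
$[2,\infty)$;
\item $\chi$ is nonincreasing, equals one on $(-\infty,1/4]$, and vanishes on
$[1/2,\infty)$;
\item $\Phi$ is nondecreasing, has slope one on $[-1,R]$, and $\Phi'$ has
compact support.
\end{itemize}
For constants $B,X,C_1\ge1$, define
\begin{equation}\label{hard}
\begin{gathered}
F_0(x)=\sum_{t=1}^T\Big[B\lambda\sum_b\Omega\Big(\frac{\|w_{t,b}\|}\lambda\Big)
-G_t(y_{t-1},w_t)
-Bh\,\chi\Big(\Big\|\frac{w_t}h-e_t\Big\|\Big)\Phi\Big(\frac{y_t}h\Big)\Big],\\
F(x)=\frac{\|x\|^2}{2h}+\chi\Big(\frac{\|x\|}X\Big)F_0(x),\qquad
f(x,x')=8\es F(x)+C_1\Gamma(x').
\end{gathered}
\end{equation}
The variable $x'\in\R^2$ is omitted if $j=1$. We call the last term in the
bracket the $t$-th \emph{trigger}. Informally, the link draws $w_t$ to $he_t$,
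and the trigger then raises $y_t$, which switches on the next link.

Let $\calF(\Delta_f)$ be the class of functions, in any dimension and with
starting point $0$, which satisfy AS.1 with $L=L_p$, $\|\nabla f(0)\|\le L_p$
and $f(0)-\inf f\le\Delta_f$. The constant $L_p$ is fixed in the next lemma.

\begin{lemma}\label{chain}
There are $B$, $C_1$, $C_2$ and $L_p$ depending only on $p$, and an $X$
independent of $n_0$ and of the choice of vectors and sets $\calK$, such that
$f\in\calF(C_2\es hT)$ and \eqref{strong} fails, for every $\delta$, at all
points where $y_T<Rh$ or $\|x\|\ge X/4$.
\end{lemma}

\begin{proof}
We have $f(0)=0$ and $\|\nabla f(0)\|=8\es$. As $|G_t|\le\|w_t\|$, we also have
$F\ge-CBhT$.

For $\varphi\in C^{p+1}[0,s]$, Taylor's theorem and the equivalence of norms on
polynomials give
\begin{equation}\label{interp}
|\varphi^{(i)}(0)|\le C\big(s^{1-i}\sup|\varphi'|+s^{p+1-i}\sup|\varphi^{(p+1)}|\big)
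\qquad(1\le i\le p+1).
\end{equation}
Let $2\le i\le p+1$. Lemma~\ref{link}(i) and \eqref{interp} with $s=1$ give
$\|\nabla^iG_t\|\le C/\es$. The other terms of $F_0$ and the quadratic term have
$i$-th derivatives at most $CB\lambda^{1-i}\le CBr^{1-i}$. Each block
$w_{t,b}$ or $\tilde w_t$ occurs in a bounded number of terms, so
$\|\nabla^iF_0\|\le CB/\es$.

Now $F_0(0)=0$, and $F_0$ has a Lipschitz constant which does not depend on
$n_0$, the vectors or the sets. By Leibniz's rule, the terms of $\nabla^iF$ in
which the cutoff is differentiated are $\calO(1/X)$, and $\nabla F(x)-x/h$ is
bounded uniformly in $X$. For large $X$, the function $f$ therefore satisfies
AS.1 with some $L_p\ge8$, and $\|\nabla f\|\ge L_p+2$ when $\|x\|\ge X/4$. At
such points $\phi_{f,j}^\delta\ge2\delta$, and \eqref{strong} fails.

Suppose that $\|x\|<X/4$ and $y_T<Rh$. We exhibit a unit vector $d$ with
$|\nabla F(x)[d]|\ge1/4$, provided that $B$ is large enough in terms of $p$.

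If some $\|w_{t,b}\|\ge2\lambda$, take $d$ along $w_{t,b}$. The term in $\Omega$
contributes $B$ and the link at least $-C$. The quadratic term and the trigger
contribute nonnegative amounts, the latter because $he_t$ has components of norm
$\lambda$. The sum is at least one.

Otherwise Lemma~\ref{link}(ii) applies to all links. Let $t\ge1$ be the first
index with $y_t<Rh$, so that $\nabla_wG_t=e_t$. If $\|w_t/h-e_t\|>1/4$, take $d$
along $w_t/h-e_t$. The quadratic term and the link together contribute more than
$1/4$. The trigger contributes a nonnegative amount, and so do the terms in
$\Omega$, which vanish unless $\|w_{t,b}\|>\lambda$. If instead
$\|w_t/h-e_t\|\le1/4$, take $d=u_t$. Then, with $G_{T+1}=0$,
\[
\nabla F(x)[d]=y_t/h-B\Phi'(y_t/h)-\partial_yG_{t+1}.
\]
This is at most $-1$ if $y_t<-h$, and at most $R-B+C\le-1$ if $-h\le y_t<Rh$.

For each of these directions, Lemma~\ref{link} bounds the slope of the link
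concerned by $C$ along the whole line. Applying \eqref{interp} with $s=r$ gives
$|\nabla^iF(x)[d]^i|\le Cr^{1-i}$ for $2\le i\le p+1$. Thus, for $C_1$ large,
\[
\phi_{f,j}^\delta>\es\delta\qquad\text{whenever }\delta\le r/C_1 .
\]
If $j=1$, \eqref{strong} fails because $\|\nabla f\|\ge2\epsilon_1$. If $j\ge3$,
\eqref{strong} and Lemma~\ref{valley} would give
$\delta_j\le\epsilon_j/C_1\le r/C_1$. But then
$\phi_{f,j}^{\delta_j}>\epsilon_j^j\delta_j\ge\epsilon_j\delta_j^j$, a
contradiction.
\end{proof}

The next lemma says that a call can only see a number of terms $g_k$
proportional to its price.

\begin{lemma}\label{hide}
There are $K\ge1$ depending only on $p$, $\kappa_0>0$ depending only on $p$ and
$\alpha$, and $\tau\in(0,h/(4\sqrt M)]$ independent of $n_0$ and of the vectors,
such that the sets
\[
\calN(y,\zeta)=\bigcup\{\calN_i(y):1\le i\le p,\ \zeta\le K\xi_i\}
\]
have the following properties.

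\noindent(i) If the sets $\calN(y,\zeta)$ of several calls together contain more
than $M/2$ indices, then these calls cost more than $\kappa_0c(\es)$.

\noindent(ii) In case D, suppose that $e_t^Tw_t=0$ and that the set $\calK$ of
$G_t$ is disjoint from $\calN(y_{t-1},\zeta)$. Then deleting $G_t$ from
\eqref{hard} changes the derivatives of $f$ of orders $0$ to $p$ at the given
point by at most $\zeta$.

\noindent(iii) In case R, the same is true of deleting from $G_t$ the terms with
index in
\[
\calH=\{k\notin\calN(y_{t-1},\zeta):|v_{t,k}^Tw_t|\le\tau\}.
\]
\end{lemma}

\begin{proof}
Let $E$ be the deleted part of $G_t$. We may assume that it has at least one
term, and then $\zeta>K\xi_1=K\es$. Suppose first that its arguments $z$ all
vanish, so that $E=0$ at the point. If $1\le i\le p$ and $\zeta\le K\xi_i$, then
\eqref{dg} gives $\nabla^iE=0$. If $\zeta>K\xi_i$, we use the bound
$\|\nabla^iE\|\le C\xi_i/\es$. In case D this is Lemma~\ref{link}(iii). In case
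R, the pure $y$-derivatives of $g_k$ vanish at $z=0$, so the Cauchy--Schwarz
inequality and \eqref{ratios}--\eqref{dg} give
\[
\|\nabla^iE\|\le C\sqrt{|\calN_i(y_{t-1})|/M}\ \sup|S^{(i-1)}|\le C\xi_i/\es .
\]
All derivatives of $E$ of orders $0$ to $p$ are therefore at most
$C\zeta/(K\es)$.

The $g_k$ have bounded derivatives of every positive order. For small $\tau$,
moving each argument $z$ by at most $\tau$ thus changes the derivatives of $E$
by at most $1<\zeta/(K\es)$. Multiplying by $8\es\chi(\|x\|/X)$, we obtain an
error of at most $C\zeta/K$. A large $K$ yields (ii) and (iii).

Finally, $\zeta\le K\xi_i$ implies $c(\xi_i)\le K^\alpha c(\zeta)$. By
\eqref{ratios} and \eqref{count}, we have
$|\calN(y,\zeta)|\le CK^\alpha Mc(\zeta)/c(\es)$, which proves (i).
\end{proof}

\subsection{Lower bounds for all algorithms}

\begin{theorem}\label{lower}
There is a $\kappa>0$, depending only on $p$ and $\alpha$, with the following
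properties. Suppose that AS.3 and \eqref{binding} hold, $\Delta_f\ge1$ and
$\es\le1/C_2$.

\noindent(i) If a deterministic algorithm returns a point satisfying
\eqref{strong} for every $f\in\calF(\Delta_f)$ and every oracle, then its
worst-case cost is at least $\kappa\Delta_fW/\es$.

\noindent(ii) Let $p\ge2$ and $c=c_\alpha$ with $\alpha>0$. For every randomized
algorithm there are an $f\in\calF(\Delta_f)$ and an oracle for which the
probability of returning a point satisfying \eqref{strong} at a cost of at most
$\kappa\Delta_f\,\es^{-(1+\alpha+\thR)}$ does not exceed $1/4$.
\end{theorem}

\begin{proof}
Use case D for (i) and case R for (ii). Let
$T=\lfloor\Delta_f/(C_2\es h)\rfloor\ge1$, so that $f\in\calF(\Delta_f)$. The
budget
\[
\calB=\kappa_0c(\es)T\ge\frac{\kappa_0}{2C_2}\,\frac{\Delta_f\,c(\es)}{\es h}
\]
has the required order in both cases. We stop the algorithm before any call that
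would exceed $\calB$, so it makes at most $\calB$ calls.

(i) We may assume that no call is repeated. Take $n_0>\calB+1$. The function is
built in stages. During stage $t$, the links $G_s$ and the vectors $u_s$ with
$s<t$ are fixed. Let $f_t$ be obtained from \eqref{hard} by deleting the links
and triggers of index at least $t$. A call of accuracy $\zeta$ in stage $t$
\emph{marks} the indices in $\calN(y_{t-1},\zeta)$, and is answered exactly for
$f_t$.

The exception is a call that would bring the number of indices marked in the
stage above $M/2$. This call closes the stage. We take for $\calK$ the indices
unmarked before it, and choose $e_t$ and $u_t$ orthogonal to the corresponding
components of all points called so far, including the present one. We answer for
$f_{t+1}$, and stage $t+1$ begins with the next call.

By Lemma~\ref{hide}(i), fewer than $T$ stages are closed within the budget. When
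the run ends, we close the remaining stages in the same way, with vectors
orthogonal also to the returned point, if there is one. This defines $f$.

Consider a call made in stage $t$. At its point, $e_s^Tw_s=0$ and $y_s=0$ for
all $s\ge t$. The triggers of index at least $t$ and the links of index larger
than $t$ therefore vanish nearby. The answer to a closing call is thus exact,
and the others are admissible by Lemma~\ref{hide}(ii). Answering all calls not
made exactly, we obtain an oracle for $f$. A returned point has $y_T=0$, and
violates \eqref{strong} by Lemma~\ref{chain}. Hence a correct algorithm must
exceed the budget.

(ii) Draw the $u_t$, and the orthonormal family $(v_{t,k})$ of each group of
each link, independently and uniformly. Let $t(x)$ be the largest $t\le T$ with
$|y_{t-1}|>\tau$. The oracle deletes from $G_{t(x)}$ the terms specified in
Lemma~\ref{hide}(iii), and answers exactly for what remains. By that lemma, it
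is admissible.

We compare the true run with a simulated run which uses the same random seed. In
stage $t$ of the simulation, all vectors with first index smaller than $t$ are
\emph{disclosed}, as are at most $M/2$ of the $v_{t,k}$. A call first discloses
the $v_{t,k}$ with $k\in\calN(y_{t-1},\zeta)$. We then delete the triggers of
index at least $t$, the links of index larger than $t$, and the undisclosed
terms of $G_t$. We answer by the oracle's rule for what is left, with $t(x)$
restricted to $\{1,\dots,t\}$. If more than $M/2$ of the $v_{t,k}$ are now
disclosed, we disclose the others and $u_t$, and begin stage $t+1$. By
Lemma~\ref{hide}(i), $u_T$ is not disclosed within the budget.

Call a point \emph{blind} if $\|x\|\ge X$, or if its inner products with all
vectors undisclosed when it is chosen are at most $\tau$ in modulus. The
simulated history depends only on the seed and the disclosed vectors. Given this
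history, each undisclosed vector is uniform on the unit sphere of a subspace of
dimension at least $n_0-M$. By Chebyshev's inequality, the probability that some
called or returned point is not blind is at most
\[
(\calB+1)\,T(M+1)\,\frac{X^2}{\tau^2(n_0-M)},
\]
which is at most $1/4$ for large $n_0$.

At a blind point the two answers agree. This is clear if $\|x\|\ge X$.
Otherwise, for $s\ge t$,
\[
\|w_s/h-e_s\|^2\ge\frac M2\Big(\frac3{4\sqrt M}\Big)^2>\frac14,
\qquad|y_s|\le\tau .
\]
So $t(x)\le t$, and the triggers of index at least $t$ and the links of index
larger than $t$ vanish nearby. If $t(x)=t$, the undisclosed terms of $G_t$ are
also deleted by the true oracle. If $t(x)<t$, they vanish nearby, because
$|y_{t-1}|\le\tau$.

Hence, with probability at least $3/4$, the two runs coincide and any returned
point has $|y_T|\le\tau$ or $\|x\|\ge X$. Such a point violates \eqref{strong}
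by Lemma~\ref{chain}. By averaging, some fixed choice of the vectors has the
same property.
\end{proof}

The freedom to choose the price in part (i) shows that few evaluations and a low
cost cannot be had together.

\begin{corollary}\label{tradeoff}
Let $\alpha,\kappa_1>0$ and suppose that \eqref{binding} holds. Consider a
deterministic algorithm which solves all problems in $\calF(1)$, for every
oracle, with at most $\kappa_1\es^{-(p+1)/p}$ calls. For small $\es$, its
worst-case cost under the price $c_\alpha$ is at least
$\kappa_2\es^{-(1+\alpha+1/p)}$, where $\kappa_2>0$ depends only on $p$,
$\alpha$ and $\kappa_1$.
\end{corollary}

\begin{proof}
Choose $A\ge1$ with $\kappa A^{\alpha/p}\ge2\kappa_1$. When $A\es\le1$, the
price $c(\zeta)=\max[1,(A\es/\zeta)^\alpha]$ satisfies AS.3, and
\eqref{schedprop} gives $W\ge A^{\alpha/p}\es^{-1/p}$. By
Theorem~\ref{lower}(i), the calls made on some problem satisfy
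\[
\sum\big(1+(A\es/\zeta)^\alpha\big)\ge2\kappa_1\es^{-(p+1)/p}.
\]
Subtracting the number of calls leaves
$\sum\zeta^{-\alpha}\ge\kappa_1A^{-\alpha}\es^{-(1+\alpha+1/p)}$.
\end{proof}

For $p=q\ge3$ and equal tolerances, the theorem of \cite{CGT} shows that the
corollary applies to \TRDA. This gives the first row of the table in Section~1.
For every $\alpha>0$, \TRPA\ therefore improves on the actual worst-case cost of
that algorithm, and not only on its known bound.

\section{Conclusions}

Strong approximate minimizers of any order can be found with a bounded number of
coarse function values, and with accurate derivatives computed only rarely.
Under \eqref{binding}, the optimal deterministic cost is of order $W/\es$ for
every price satisfying AS.3. For the price $\zeta^{-\alpha}$ this is
$\es^{-(1+\alpha+\thD)}$. When $p\ge2$ and $\alpha\ge1$, the optimal randomized
cost is $\es^{-(1+\alpha+\thR)}$ up to logarithmic factors. For $\alpha>0$, the
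excess exponents $\thD$ and $\thR$ decay at least geometrically in $p$, whereas
deterministic methods that minimize the number of evaluations have an excess of
at least $1/p$.

The upper bounds do not depend on the dimension, and the lower bounds allow it
to grow as $\es$ decreases. Two cases are not settled. If $\epsilon_2$ alone
determines $\es$, Theorem~\ref{upper} still holds, but we have no matching lower
bound. If $0<\alpha<1$, we only know that the optimal randomized excess lies
between $\thR$ and $\thD$.

\end{document}
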